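# How Many Splits Does DRE-CUSUM Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** DRE-CUSUM cuts a time series at a split point, accumulates the logarithm of the ratio of the left and right densities, and reports the times at which this sum changes slope. With several change points a split can miss some of them, and the usual remedy is to try more splits. We determine how many are needed. Suppose that every segment occupies at least a fraction $\delta$ of the series and every change has total variation at least $\varepsilon$, and let $\Lambda=\log(1/(\delta\varepsilon^2))$. We show that $\Theta(\Lambda/\delta)$ splits are necessary and sufficient for every change to alter some slope. With fewer splits, a change can leave all the expected slopes exactly unaltered, even when the density ratios are known. The largest slope change that can be guaranteed is $\Theta(\delta\varepsilon^2/\Lambda)$, and a uniform grid attains it. We also find the trade-off for random splits and derive accuracy guarantees for multiple changes. Finally, we show that a smooth increasing score of the left-versus-right posterior reveals all changes from a fixed finite set of splits if and only if it is a polynomial.

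## I. Introduction

A change detector must decide from one ordered sample when the law of the observations has moved. Consider independent observations $x_1,\dots,x_n$ that form $K+1$ consecutive segments, with density $P_j$ on the $j$th segment. For known densities, the classical tool is the cumulative sum (CUSUM) of log-likelihood ratios [1]. For unknown densities, Adiga and Tandon [2] proposed DRE-CUSUM. It cuts the series at a fraction $s$ of its length, estimates the ratio $w_s=P_{\text{left}}/P_{\text{right}}$ of the average densities on the two sides, and inserts the estimate into

$$S^s(t)=\sum_{i\le t}\log w_s(x_i).$$

They proved that for $K=1$ the expectation of $S^s$ peaks at the change, whichever $s$ is used. For $K>1$ the expectation is piecewise linear, and at the $j$th change its slope drops by

$$J_j(s)=\int (P_j-P_{j+1})\log w_s. \tag{1}$$

This number can vanish, so [2] suggests combining several splits. Each split costs one trained model. How many are needed before no change can be missed?

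**Main Contributions:** We answer this question up to absolute constants, in terms of the minimum spacing $\delta$, the minimum change size $\varepsilon$, and

$$\Lambda=\log\frac1{\delta\varepsilon^2}.$$

One might expect a few splits per segment to suffice. Theorem 1 shows that the correct number is of order $\Lambda/\delta$, so no finite set of splits works for all change sizes. It also shows that the best guaranteed value of $\max_s|J_j(s)|$ is of order $\delta\varepsilon^2/\Lambda$. Proposition 1 turns this into an accuracy guarantee for multiple changes, which [2] left open.

We then examine two ways around the logarithm. Theorem 2 shows that $k/\delta$ random splits, for $15\le k\le\Lambda$, guarantee a slope change of order $(\delta\varepsilon^2)^{1+\Theta(1/k)}/\Lambda$ and no more. Theorem 3 shows that the logarithm comes from the choice of score. Accumulating the posterior probability of the left side, which is a function of the same density ratio, needs only $3/\delta$ splits.

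**Related work:** The closest work besides [2] is changeforest [3]. Its approximate gain is the statistic above, up to an additive constant and a truncation of the logarithm, and it starts from three splits to guard against $P_{\text{left}}\approx P_{\text{right}}$. For a single change, [3] proves a localization error of $O(\delta^{-2}\varepsilon^{-4}\log n)$. It remarks that an extension to several changes would need assumptions that exclude cancellation. We determine when cancellation is possible and how to rule it out by the choice of splits.

Other methods isolate changes in subintervals [4], [5], and this is how the classifier method of [6] handles several changes. Learned scores are used for distribution-free inference in [7], and [8] is a recent survey. We know of no earlier upper or lower bound on the number of splits that (1) requires.

Our proofs draw on Bernstein's study of polynomial approximation of $|x|$ [9]. Approximants of logarithmic degree play a related role in the estimation of nonsmooth functionals [10], [11]. The argument for random splits is in the spirit of [12], and the polynomial dichotomy uses the differentiation argument of [13].

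## II. Visibility of Change Points

**Problem formulation.** *Rescale time to $[0,1]$. A model consists of times $0=\tau_0<\dots<\tau_{K+1}=1$ and densities $P_j\ne P_{j+1}$ with respect to a common measure. Put $p_t=P_j$ for $t\in(\tau_{j-1},\tau_j]$, and let $x_i$ have density $p_{i/n}$. The goal is to choose splits, without knowing the model, so that every change alters the slope for at least one of them.*

For $0<s<1$ let

$$L_s=\int_0^sp_t\,dt,\qquad R_s=\int_s^1p_t\,dt,\qquad P_{\text{left}}=\frac{L_s}{s},\qquad P_{\text{right}}=\frac{R_s}{1-s}.$$

As in [2], we assume that each $\log w_s$ is bounded, but the bound does not enter Theorems 1–3. The *size* of the $j$th change is $\frac12\int|P_j-P_{j+1}|$. A model is *$\delta$-spaced* if $\tau_j-\tau_{j-1}\ge\delta$ for all $j$.

Throughout, $0<\delta\le1/10$ and $0<\varepsilon\le1/100$. The letters $c,C$ denote positive absolute constants that may vary between occurrences. We write $\mathcal G_r=\{1/r,\dots,(r-1)/r\}$.

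Even a split placed exactly at a change can miss it. Take three equal segments with

$$P_1=\tfrac1{20}(6,4,10),\qquad P_2=\tfrac1{20}(4,6,10),\qquad P_3=\tfrac1{20}(11,4,5).$$

Then $w_{1/3}=(4/5,4/5,4/3)$, so $J_1(1/3)=0$.

**Definition 1.** The *visibility* of a set of splits $\mathcal S\subset(0,1)$ is

$$V(\mathcal S)=\inf\ \sup_{s\in\mathcal S}|J_j(s)|.$$

The infimum is over all $\delta$-spaced models whose changes have size at least $\varepsilon$, and over all $j$.

Our main result is the following.

**Theorem 1.**

*(i) If $r\ge C\Lambda/\delta$, then $V(\mathcal G_r)\ge c\,\delta\varepsilon^2/\Lambda$.*

*(ii) If $|\mathcal S|\le c\Lambda/\delta$, then $V(\mathcal S)=0$.*

*(iii) Even with all splits, $V((0,1))\le C\delta\varepsilon^2/\Lambda$.*

*Parts (ii) and (iii) are witnessed by models with four changes on an alphabet of $O(\Lambda)$ symbols. In these models, at every split, $|\log w_s|\le C$ and the total variation between $P_{\text{left}}$ and $P_{\text{right}}$ is at least $1/64$.*

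Part (i) is proved in Appendix A, and parts (ii) and (iii) in Appendix B. The idea is to regard $J_j$ as a function of the split. It has a corner at $\tau_j$, where its derivative drops by

$$\int(P_j-P_{j+1})^2\Big(\frac1{L_{\tau_j}}+\frac1{R_{\tau_j}}\Big)\ge16\varepsilon^2.$$

The corner is quadratic in $P_j-P_{j+1}$. It sits on an analytic background that is of first order in $P_j-P_{j+1}$ and is shaped by the other segments. This background can imitate polynomials of degree of order $\Lambda$, and no higher. Such a polynomial can match $|x|$ at order $\Lambda$ points, and can approximate it uniformly to within order $1/\Lambda$.

**Remark 1.** *Dependence on the spacing:* The logarithm does not come from small changes alone. For fixed $\varepsilon$, order $\delta^{-1}\log(1/\delta)$ splits are needed.

**Remark 2.** *A different failure mode:* The failure discussed in [2], [3] is $P_{\text{left}}\approx P_{\text{right}}$. In Theorem 1 the two sides are well separated at every split, so checking their separation does not expose the problem.

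### A. The Multi-Split Estimator

We state the estimator for a general score $g_s$. DRE-CUSUM corresponds to $g_s=\log w_s$. The scan is of the standard moving-sum type [14].

> **Algorithm 1.** Multiple change detection with splits $\mathcal S$, visibility level $v$ and window $\alpha$.
>
> **1. Training.** For each $s\in\mathcal S$, obtain an estimate $\hat g_s$ from independent data. Form $\hat S^s(t)=\sum_{i\le t}\hat g_s(x_i)$.
>
> **2. Scanning.** Flag each $t\in[\alpha,n-\alpha]$ for which $\max_{s\in\mathcal S}|2\hat S^s(t)-\hat S^s(t-\alpha)-\hat S^s(t+\alpha)|>\alpha v/4$.
>
> **3. Grouping.** Cut the sorted flagged times at gaps of at least $2\alpha$. Output one time from each group.

**Proposition 1.** *Consider a $\delta$-spaced model and a set $\mathcal S$ of at most $r$ splits with $\max_{s\in\mathcal S}|\int(P_j-P_{j+1})g_s|\ge v$ for all $j$. Suppose that $|\hat g_s|\le A$ and $\int P_j|\hat g_s-g_s|\le v/4$ for all $s$ and $j$. Let $0<\beta<1$ and assume*

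$$\alpha=\big\lceil64A^2v^{-2}\log(2nr/\beta)\big\rceil\le n\delta/4.$$

*With probability at least $1-\beta$, Algorithm 1 returns exactly $K$ times, and the $j$th is within $\alpha$ of $\lfloor n\tau_j\rfloor$.*

The proof is in Appendix C. If all changes have size at least $\varepsilon$, Theorem 1(i) supplies $v=c\delta\varepsilon^2/\Lambda$. DRE-CUSUM on $O(\Lambda/\delta)$ splits then locates every change to within $O(A^2\Lambda^2\delta^{-2}\varepsilon^{-4}\log(nr/\beta))$, with no assumption against cancellation.

### B. Generalizations

**(a) Random splits**

Exact cancellation is delicate, so one may hope that randomization defeats it. Consider random sets $\mathcal S$ of at most $r$ splits, drawn independently of the model. Let $V_{\rm rand}(r)$ be the supremum of those $v$ for which some such set satisfies

$$\Pr\Big[\max_{s\in\mathcal S}|J_j(s)|\ge v\Big]\ge\tfrac12$$

for each model and each $j$ in Definition 1.

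**Theorem 2.** *For every $r\ge15/\delta$,*

$$c\,\frac{\delta\varepsilon^2}{\Lambda}\exp\Big(-\frac{C\Lambda}{\delta r}\Big)\le V_{\rm rand}(r)\le C\,\frac{\delta\varepsilon^2}{\Lambda}\exp\Big(-\frac{c\Lambda}{\delta r}\Big).$$

*Three independently shifted uniform grids attain the lower bound.*

The two bounds are proved in Appendices A and B. Thus $O(1/\delta)$ random splits give positive visibility, but they lose a power of $\delta\varepsilon^2$. Coming within a constant factor of the best visibility still takes order $\Lambda/\delta$ splits.

**(b) Other scores**

The posterior probability that an observation lies to the left of the split is

$$\eta_s=\frac{L_s}{L_s+R_s}=\frac{sw_s}{sw_s+1-s}.$$

Call $\phi\in C^\infty(0,1)$ a *link* if $\phi'>0$. Define $J_j^\phi$ and $V^\phi$ by using $\phi(\eta_s)$ in place of $\log w_s$. DRE-CUSUM corresponds to $\phi(\eta)=\log(\eta/(1-\eta))$.

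**Theorem 3.**

*(i) For $\phi(\eta)=\eta$ and $r\ge3/\delta$, we have $V^\phi(\mathcal G_r)\ge\delta\varepsilon^2/3$. For every link, $V^\phi(\mathcal S)=0$ when $|\mathcal S|<\lfloor1/(8\delta)\rfloor$.*

*(ii) Fix $\delta$ and a link $\phi$. There is a finite $\mathcal S$ with $\max_{s\in\mathcal S}|J_j^\phi(s)|>0$ for every change, of any size, in every $\delta$-spaced model if and only if $\phi$ is a polynomial.*

The proof is in Appendix D. With the score $\eta_s$ and $r=\lceil3/\delta\rceil$, Proposition 1 gives the error bound $\lceil576\,\delta^{-2}\varepsilon^{-4}\log(2nr/\beta)\rceil$ for any number of changes. This is the order obtained in [3] for one change.

## III. Discussion and Future Work

We have determined the number of splits that DRE-CUSUM needs, the slope change that it can guarantee, and the effect of randomization. The logarithmic loss can be removed without new training, by accumulating posterior probabilities in place of their log-odds.

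Our negative results concern expected slopes for splits of the whole series. They do not apply to methods that retrain on subintervals, and we do not claim that Proposition 1 gives the minimax localization rate. Three questions remain open.

a) How much can be saved by choosing splits adaptively? Theorem 1(iii) still limits the visibility, but part (ii) no longer applies.

b) What is the sharp constant in Theorem 1(iii)?

c) How many training samples do particular density ratio estimators need to meet the hypothesis of Proposition 1?

## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, 1954.

[2] S. Adiga and R. Tandon, "Unsupervised change detection using DRE-CUSUM," arXiv:2201.11678.

[3] M. Londschien, P. Bühlmann and S. Kovács, "Random forests for change point detection," *J. Mach. Learn. Res.*, 2023; arXiv:2205.04997.

[4] P. Fryzlewicz, "Wild binary segmentation for multiple change-point detection," *Ann. Statist.*, 2014.

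[5] S. Kovács, P. Bühlmann, H. Li and A. Munk, "Seeded binary segmentation: a general methodology for fast and optimal changepoint detection," *Biometrika*, 2023.

[6] R. Kanrar, F. Jiang and Z. Cai, "Model-free change-point detection using AUC of a classifier," arXiv:2404.06995.

[7] R. Hore and A. Ramdas, "Distribution-free inference on the number of changepoints," arXiv:2609.08234.

[8] H. Song, "Nonparametric change-point detection for modern data: representations and statistical guarantees," arXiv:2611.32158.

[9] S. Bernstein, "Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés," *Acta Math.*, 1914.

[10] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[11] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

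[12] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.*, 2001.

[13] M. Leshno, V. Lin, A. Pinkus and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, 1993.

[14] B. Eichinger and C. Kirch, "A MOSUM procedure for the estimation of multiple random change points," *Bernoulli*, 2018.

[15] E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, 1966.

## Appendix A: Proof of Theorem 1(i) and the Lower Bound in Theorem 2

Fix a change of size at least $\varepsilon$. Write $\tau=\tau_j$, $P=P_j$, $Q=P_{j+1}$, $J=J_j$, $L=L_\tau$ and $R=R_\tau$. Then $L\ge\delta P$ and $R\ge\delta Q$. Since $\log w_\tau$ is bounded, so are $Q/L$ and $P/R$, and all integrals below converge.

For complex $|z|<\delta$ and real $x\ge0$, define

$$\Phi(z)=\int(P-Q)\log\frac{L+zP}{R-zQ},$$

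$$G_L(x)=\int(P-Q)\log\frac{L+xP}{L+xQ},\qquad G_R(x)=\int(P-Q)\log\frac{R+xP}{R+xQ}.$$

Because $\int(P-Q)=0$, we have $J(s)=\int(P-Q)\log(L_s/R_s)$. Hence, for $0\le x<\delta$,

$$J(\tau+x)=\Phi(x)-G_L(x),\qquad J(\tau-x)=\Phi(-x)-G_R(x). \tag{2}$$

The function $\Phi$ is holomorphic, and

$$|\Phi(z)-\Phi(0)|\le4\log4\le6\qquad(|z|\le3\delta/4). \tag{3}$$

The derivative

$$G_L'(x)=\int\frac{(P-Q)^2L}{(L+xP)(L+xQ)}$$

is nonnegative and nonincreasing. For $x\le\delta$ we have $L/(L+xP)\ge\frac12$ and $\int(L+xQ)\le1$, so Cauchy–Schwarz gives $G_L'(x)\ge2\varepsilon^2$. The same holds for $G_R$. Thus $G=G_L+G_R$ satisfies $G'\ge4\varepsilon^2$ on $[0,\delta]$.

Next, $(P-Q)\log\frac{L+xP}{L+xQ}$ equals $|P-Q|$ times the integral of $x/(1+\lambda x)$ over the interval of $\lambda$ between $P/L$ and $Q/L$. The same is true with $R$ in place of $L$. So $G(x)=\int\frac{x}{1+\lambda x}\,\mu(d\lambda)$ for a positive measure $\mu$ on $[0,\infty)$. The identity

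$$\frac{x}{1+\lambda x}=\frac2\pi\int_0^\infty\frac{x^2}{x^2+t^2}\,\frac{dt}{1+\lambda^2t^2}$$

then gives

$$G(x)=\int_0^\infty\frac{x^2k(t)}{x^2+t^2}\,dt,\qquad k(t)=\frac2\pi\int\frac{\mu(d\lambda)}{1+\lambda^2t^2}\ge\frac2\pi G'(t). \tag{4}$$

**Lemma 1.** *There are absolute constants $C_1,C_2$ with the following property. Let $q\ge1$ be an integer, let $0<H\le\delta/4$, and put*

$$l=\Big\lfloor\frac{\delta}{4H}\Big\rfloor,\qquad h=\frac{H}{8(q+2)}.$$

*Assume $ql\ge C_1\Lambda$. Let $b_1,\dots,b_{q+2}\in[h,H/2-h]$ have mutual distances at least $h$. Let $Z$ be the set of positive points of $\bigcup_{i\le q}(\pm b_i+H\mathbb Z)$, and let*

$$X=(Z\cap(0,lH))\cup\{b_{q+1},b_{q+2}\}.$$

*If $|d|\le C_2^{-q}h$, then $\max_{x\in X,\,\pm}|J(\tau+d\pm x)|\ge C_2^{-q}h\varepsilon^2$.*

*Proof.* The set $X\subset[h,\delta/4]$ is $h$-separated and has $2ql+2$ points. Also

$$h\ge\frac H{24q}\ge\frac{\delta}{192\,ql}. \tag{5}$$

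For $x\in X$ put

$$\gamma_x=x^2\prod_{z\in X\setminus\{x\}}(1-x^2/z^2)^{-1}.$$

Then $\sum_x\gamma_xf(x^2)$ is the divided difference of $f$ at the points $x^2$, multiplied by $-\prod_x x^2$. In particular,

$$\sum_x\gamma_x=0,\qquad\sum_x\gamma_x\frac{x^2}{x^2+t^2}=-t^2\prod_x(1+t^2/x^2)^{-1}. \tag{6}$$

*Step 1: the weights.* Euler's product for the sine gives

$$\Omega(x):=\prod_{z\in Z}\Big(1-\frac{x^2}{z^2}\Big)=\prod_{i\le q}\frac{\sin(\pi(b_i-x)/H)\,\sin(\pi(b_i+x)/H)}{\sin^2(\pi b_i/H)}.$$

The points $\pm b_1,\dots,\pm b_{q+2}$ are $h$-separated modulo $H$. Seen from any one of them, the $i$th nearest of the others is at distance at least $ih/2$. The corresponding sine has modulus at least $ih/H\ge i/(24q)$. So at any $x\in X$ the nonzero sines in the numerator have product of modulus at least

$$\frac{(2q)!}{(24q)^{2q}}\ge(12e)^{-2q}=:\vartheta.$$

The product $\prod_{z\in Z\setminus\{x\}}|1-x^2/z^2|$ equals $x|\Omega'(x)|/2$ if $x\in Z$, and $|\Omega(x)|$ otherwise. In both cases it is at least $\vartheta x/H$. Deleting the factors with $z>lH$ only increases it.

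For $b\in\{b_{q+1},b_{q+2}\}$ with $b\ne x$, we have $|x-b|\ge hx/H$, so $|1-x^2/b^2|\ge hx^2/H^3$. If $b=x$, this factor is absent and $1\ge hx^2/H^3$. Therefore $|\gamma_x|\le H^7/(\vartheta h^2x^3)$. Summing over the $h$-separated set $X$ gives

$$\sum_x|\gamma_x|\le2(24q)^7\vartheta^{-1}h^2\le C_3^qh^2 \tag{7}$$

for an absolute constant $C_3\ge1$.

*Step 2: the corner.* Let $\kappa=G'(h/2)\ge4\varepsilon^2$. For $t\le h/2$ we have $\prod_x(1+t^2/x^2)\le e^{\pi^2/24}<2$. By (4) and (6),

$$-\sum_x\gamma_xG(x)\ge\frac\kappa\pi\int_0^{h/2}t^2\,dt\ge\frac{\kappa h^3}{80}.$$

*Step 3: the analytic part.* Take $C_2=320C_3$, so that $|d|\le h/2$. By (3), the function

$$\Psi(y)=\Phi(d+\sqrt y)+\Phi(d-\sqrt y)-2\Phi(0)$$

is holomorphic and bounded by $12$ on $|y|\le\delta^2/4$. Cauchy's formula for divided differences gives

$$\Big|\sum_x\gamma_x\Psi(x^2)\Big|\le3\delta^2\prod_x\frac{x^2}{\delta^2/4-x^2}\le\delta^29^{-ql}.$$

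By (5), $\kappa h^3\ge4\delta^2e^{-\Lambda}(192ql)^{-3}$. So the last display is at most $\kappa h^3/320$ when $C_1$ is large enough.

*Step 4: conclusion.* Let $F(x)=J(\tau+d+x)+J(\tau+d-x)$. By (2),

$$F(x)=2\Phi(0)+\Psi(x^2)-G_L(x+d)-G_R(x-d).$$

For $x\in X$, the sum $G_L(x+d)+G_R(x-d)$ differs from $G(x)$ by at most $\kappa|d|$. Steps 1–3 now give

$$\sum_x\gamma_xF(x)\ge\kappa h^3\Big(\frac1{80}-\frac1{320}-\frac1{320}\Big)=\frac{\kappa h^3}{160}.$$

By (7), the left side is at most $2C_3^qh^2\max|J(\tau+d\pm x)|$. The lemma follows. ∎

**Proof of Theorem 1(i).** Let $l_0=\lceil C_1\Lambda\rceil$. For $r\ge C\Lambda/\delta$, there is a multiple $H$ of $8/r$ in $[\delta/(8l_0),\delta/(4l_0)]$. Take $q=1$ and $b_i=iH/8$ for $i=1,2,3$. Let $\tau+d$ be the grid point nearest to $\tau$. Then $|d|\le1/(2r)\le h/C_2$ if $C$ is large, and all the points $\tau+d\pm x$ belong to $\mathcal G_r$. Lemma 1 applies with $h\ge c\delta/\Lambda$. ∎

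**Proof of the lower bound in Theorem 2.** Put $r'=\min(r,\lceil15\Lambda/\delta\rceil)$ and $H=1/\lfloor r'/3\rfloor\le\delta/4$. Define $l$ as in Lemma 1, so that $c\delta r'\le l\le2\Lambda$. Take $q=\lceil C_1\Lambda/l\rceil$. Then $ql\le C\Lambda$ and $q\le C(1+\Lambda/(\delta r))$. By (5),

$$v:=C_2^{-q}h\varepsilon^2\ge c\,\frac{\delta\varepsilon^2}{\Lambda}\,e^{-C\Lambda/(\delta r)}.$$

Let $B$ be the $H$-periodic set of those $x$ for which $|J|<v$ throughout $(\tau+x+H\mathbb Z)\cap(0,1)$. Suppose that $B$ has density greater than $3/4$. Then $B\cap(-B)\cap(0,H/2)$ has measure greater than $H/4=2h(q+2)$. We can therefore choose $b_1,\dots,b_{q+2}$ in this set greedily, as Lemma 1 requires: the two ends exclude measure $2h$, and each chosen point excludes at most $2h$ more. Now $\pm X\subset B$, which contradicts Lemma 1 with $d=0$.

So a uniformly shifted grid of spacing $H$ fails to reach $v$ with probability at most $3/4$. Three independent such grids use at most $r$ splits, and all three fail with probability at most $27/64<1/2$. ∎

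## Appendix B: Proof of Theorem 1(ii), (iii) and the Upper Bound in Theorem 2

### 1) The models

The interval $[1/4,3/4]$ contains $\lfloor1/(8\delta)\rfloor\ge1/(16\delta)$ disjoint open *windows* of length $4\delta$. Fix one and parametrize it affinely by $x\in(-1,1)$. Choose $u_1\in[-1/2,-1/4]$ and $u_2\in[1/4,1/2]$. The changes will be at $x=-1,u_1,u_2,1$, so the model is $\delta$-spaced. We hide the change at $u_1$ and write $J$ for its slope drop.

A *shape* is a continuous function $D$ that vanishes at $\pm1$ and is affine on each of the three pieces cut out by $u_1,u_2$. Put $\sigma(D)=D'(u_1-)-D'(u_1+)$. We use two basic shapes:

- The trapezoid $U$ has $U(u_1)=U(u_2)=1$. It satisfies $4/3\le\sigma(U)\le2$.
- The tent $T$ has $T(u_2)=1$ and $\sigma(T)=0$.

A *pair* consists of two symbols. It is specified by a weight $a>0$, offsets $A,B>1$, and a shape $D$ with $|D'|\le1/2$. Inside the window, the symbols have probabilities $a(1\pm D'(x))$. Before the window, each has a constant probability whose time integral is $2\delta a(A-1)$. After it, each has a constant probability whose time integral is $2\delta a(B-1)$.

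At a split outside the window, the two symbols have the same $L_s$ and $R_s$. Their jumps at $u_1$ are opposite, so the pair contributes zero to $J$. Inside the window,

$$L_s=2\delta a(A+x\pm D),\qquad R_s=2\delta a(B-x\mp D),$$

and the pair contributes

$$2a\,\sigma(D)\Big[\operatorname{artanh}\frac{D(x)}{A+x}+\operatorname{artanh}\frac{D(x)}{B-x}\Big]. \tag{8}$$

This is linear in the weight $a$. Our models have the following symbols:

- One *signal pair* has $a=1/32$, $A=B=1/\delta$ and $D=24\varepsilon U$.
- Further pairs, called *masks*, have $A\in[10,11]$, $B=10$ and total weight at most $1/64$.
- One symbol has probability $1/16$ before the window and $1/8$ from the start of the window on.
- One symbol takes the remaining probability.

A symbol in a pair of weight $a$ always has probability at most $8a$. So the last symbol always has probability at least $1/8$. The last two symbols have constant probabilities in the window and do not contribute to $J$.

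The signal pair alone gives each of the four changes size at least $\frac1{32}\cdot24\varepsilon\cdot\frac43=\varepsilon$. The next-to-last symbol separates $P_{\text{left}}$ from $P_{\text{right}}$ by at least $1/64$ at every split. On a symbol in a pair, both $P_{\text{left}}$ and $P_{\text{right}}$ lie between $c\delta aA$ and $C\delta aA$. Hence $|\log w_s|\le C$.

### 2) Masking

For each of the three pieces, take the closed complex rectangle with $|\operatorname{Im}z|\le1/4$ and $\operatorname{Re}z$ within $1/4$ of the piece. These rectangles lie in $|z|\le2$. Let $\mathcal A$ be the space of continuous real functions $f$ on $[-1,1]$ whose restriction to the $i$th piece extends to a holomorphic function $f_i$ near the $i$th rectangle. Let $\|f\|$ be the largest modulus of these extensions on their rectangles.

Direct computation gives $U/T\in\mathcal A$, $\|U/T\|\le6$ and $\|U\|,\|T\|\le3$. By (8), the signal pair contributes $-Tf^{(0)}$ for some $f^{(0)}\in\mathcal A$ with

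$$\|f^{(0)}\|\le C\delta\varepsilon^2. \tag{9}$$

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $E\subset[-1,1]$, $\xi\ge0$ and $2\le N\le e^{c_0\Lambda}$. Suppose that for every $f\in\mathcal A$ with $\|f\|\le1$ there is a real polynomial $p$ such that*

$$|p|\le N\ \text{ on }|z|\le6,\qquad|f-p|\le\xi\ \text{ on }E. \tag{10}$$

*Then $O(\Lambda)$ masks can be chosen so that $|J|\le C\delta\varepsilon^2\xi$ on $E$.*

*Proof. Step 1: partial fractions.* Let $p$ be bounded as in (10). Take $M=\lceil C\log N\rceil$, and put $A_k=10+k/M$ for $0\le k\le M$ and $\Pi(z)=\prod_k(A_k+z)$. Let $q$ be the Taylor polynomial of $p\Pi$ at $0$ of degree $M-1$. For $|z|\le2$, Cauchy's estimates on $|z|=6$ give

$$\Big|p-\frac q\Pi\Big|\le\frac32\,3^{-M}N\prod_k\frac{A_k+6}{A_k-2}\le3N(2/3)^M\le\frac14.$$

Write $q/\Pi=\sum_kc_k/(A_k+z)$. Since $\deg q\le\deg\Pi-2$, we have $\sum_kc_k=0$. Also $c_k=q(-A_k)/\Pi'(-A_k)$, where

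$$|q(-A_k)|\le N17^{M+1}2^M,\qquad|\Pi'(-A_k)|=k!\,(M-k)!\,M^{-M}.$$

Thus $\sum_k|c_k|\le N17^{M+1}2^M(2e)^M\le N^C$.

*Step 2: realizing $p$ by masks.* For $0<\theta\le1/8$, consider the $2(M+1)$ masks with offsets $(A_k,10)$ and shapes $\theta(T\pm\theta U)$. By (8), such a mask of weight $a$ contributes

$$\pm2a\theta^3\sigma(U)\,T(x)\Big[\frac1{A_k+x}+\frac1{10-x}+O(\theta)\Big],$$

where the error term is bounded in the norm of $\mathcal A$. For each $k$, use the sign of $c_k$ and the weight $|c_k|/(2\theta^3\sigma(U))$. The terms $1/(10-x)$ cancel because $\sum_kc_k=0$. The total contribution is therefore $Tg$, where $\|g-p\|\le\frac14+C\theta N^C$.

Fix $\theta=N^{-C'}$ with $C'$ large. Then $\|g-p\|\le1/2$, and the total weight is at most $N^{C''}$ for an absolute constant $C''$. The offsets and shapes depend only on $N$, and not on $p$.

*Step 3: iteration.* Start from $f^{(0)}$. Given $f^{(i)}\neq0$, apply (10) and Step 2 to $f^{(i)}/\|f^{(i)}\|$ and rescale. This gives a polynomial $p^{(i)}$, and mask weights of total at most $N^{C''}\|f^{(i)}\|$ that contribute $Tg^{(i)}$. With $f^{(i+1)}=p^{(i)}-g^{(i)}$, they satisfy

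$$|f^{(i)}-p^{(i)}|\le\xi\|f^{(i)}\|\ \text{ on }E,\qquad\|f^{(i+1)}\|\le\tfrac12\|f^{(i)}\|.$$

Stop if some $f^{(i)}$ is zero. Add up the weights of each mask over all rounds. By (9), the total weight is at most $CN^{C''}e^{-\Lambda}$. This is at most $1/64$ when $c_0$ is small, since $2\le N\le e^{c_0\Lambda}$. By linearity in the weights and telescoping,

$$J=T\Big(\sum_ig^{(i)}-f^{(0)}\Big)=T\sum_i\big(p^{(i)}-f^{(i)}\big).$$

On $E$ this has modulus at most $2\xi\|f^{(0)}\|$. ∎

### 3) Proof of Theorem 1(ii)

Choose a window containing $m\le16\delta|\mathcal S|$ splits. If $m=0$, no masks are needed. Otherwise let $E=\{x_1,\dots,x_m\}$ be their coordinates, and put $\omega(z)=\prod_k(z-x_k)$.

By Chebyshev's theorem, a monic polynomial of degree $m$ reaches modulus $2\cdot16^{-m}$ on every interval of length $1/4$. We can therefore choose $u_1,u_2$ with $|\omega(u_i)|\ge16^{-m}$.

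Cut the rectangle $[-5/4,5/4]\times[-1/4,1/4]$ vertically at $u_1$ and $u_2$. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be the boundaries of the three parts, which have total length $8$. The roots of $\omega$ are real, so $|\omega|\ge|\omega(u_i)|$ along the cut at $u_i$. All other boundary points are at distance at least $1/4$ from every root. Hence $|\omega|\ge16^{-m}$ on all three contours.

For $\|f\|\le1$, define

$$p(z)=\sum_{i=1}^3\frac1{2\pi\mathrm i}\oint_{\Gamma_i}f_i(\zeta)\,\frac{\omega(\zeta)-\omega(z)}{\omega(\zeta)(\zeta-z)}\,d\zeta.$$

This polynomial has degree less than $m$, and Cauchy's formula gives $p(x_k)=f(x_k)$. In particular, it is real. On $|z|\le6$ we have $|\omega'|\le m7^{m-1}$, so

$$|p|\le\frac8{2\pi}\,m7^{m-1}16^m\le224^m.$$

Thus (10) holds with $\xi=0$ and $N=224^m$. If $|\mathcal S|\le c\Lambda/\delta$ with $c$ small, then $N\le e^{c_0\Lambda}$. Lemma 2 gives $J=0$ at every split in the window, and $J=0$ outside the window by construction. ∎

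### 4) Proof of Theorem 1(iii) and the upper bound in Theorem 2

We use two classical facts.

- By Jackson's theorem [15, Ch. 4], a function $g\in C^d[-1,1]$ is within $(\pi/m)^d\max|g^{(d)}|$ of a polynomial of degree at most $m$, provided $m\ge2d$. A function with Lipschitz constant $b$ is within $\pi b/m$ of such a polynomial.
- By Bernstein's growth inequality, a polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|z|+\sqrt{|z|^2+1})^m$ at $z$. This is at most $13^m$ for $|z|\le6$.

**Lemma 3.** *Let $m\ge1$ and $0\le\rho\le1/8$. Let $E$ be the set of $x\in[-1,1]$ at distance at least $\rho$ from both $u_1$ and $u_2$. Then (10) holds with $N=14\cdot13^m$ and $\xi=Cm^{-1}e^{-\rho m/52}$.*

*Proof.* Let $\|f\|\le1$ and $d=\lfloor\rho m/26\rfloor$. By Cauchy's estimate, $f$ has Lipschitz constant at most $4$. If $d=0$, Jackson's theorem gives error at most $4\pi/m$, which suffices.

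Now let $d\ge1$. Let $\chi$ be the distribution function of a sum of $d+1$ independent uniform variables on $[-\rho/(d+1),\rho/(d+1)]$. Then $\chi\in C^d$, and $|\chi^{(i)}|\le(2d/\rho)^i$ for $i\le d$. On $|x-u_1|\le\rho$, replace $f$ by

$$f_1+\chi(x-u_1)(f_2-f_1).$$

Do the same at $u_2$. The result $\tilde f$ is of class $C^d$, is bounded by $1$, and equals $f$ on $E$.

At real points within $1/8$ of a piece, Cauchy's estimates bound the $i$th derivative of its extension by $(8d)^i$ for $i\le d$. Since $f_2-f_1$ vanishes at $u_1$, we get $|(f_2-f_1)^{(i)}|\le16\rho(d/\rho)^i$ on $|x-u_1|\le\rho$, for $0\le i\le d$. The same holds at $u_2$. Leibniz's rule gives $|\tilde f^{(d)}|\le24\rho(3d/\rho)^d$. Jackson's theorem therefore approximates $\tilde f$ with error at most

$$24\rho\Big(\frac{3\pi d}{\rho m}\Big)^d\le24\rho e^{-d}\le\frac Cm\,e^{-\rho m/52}.$$

In both cases the approximant is bounded by $14$ on $[-1,1]$. The growth inequality gives the stated $N$. ∎

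Take $m=\lfloor c\Lambda\rfloor$ with $c$ small. If $m\ge1$, Lemmas 2 and 3 give a model with $J=0$ outside the window and

$$|J|\le C\,\frac{\delta\varepsilon^2}{\Lambda}\,e^{-c\rho\Lambda}\quad\text{on }E. \tag{11}$$

If $m=0$, then $\Lambda$ is bounded by an absolute constant, and (11) follows from (9) without masks. The choice $\rho=0$ proves Theorem 1(iii).

Now let $\mathcal S$ be a random set of at most $r$ splits. Choose a window in which the expected number of splits is at most $16\delta r$, and put $\rho=1/(1024\,\delta r)$. Average over the allowed positions of $u_1$ and $u_2$. For some choice of them, the expected number of splits closer than $\rho$ to either is at most $16\delta r\cdot16\rho=1/4$. With probability at least $3/4$, every split in the window then lies in $E$. So (11) proves the upper bound in Theorem 2. ∎

## Appendix C: Proof of Proposition 1

Condition on the training data. Put $T_j=\lfloor n\tau_j\rfloor$ and

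$$Y_s(t)=\big(2\hat S^s(t)-\hat S^s(t-\alpha)-\hat S^s(t+\alpha)\big)/\alpha.$$

This is a sum of $2\alpha$ independent terms, each bounded in modulus by $A/\alpha$. By Hoeffding's inequality and a union bound, $|Y_s(t)-\mathbb EY_s(t)|<v/4$ for all $s$ and $t$, except with probability at most $2nr\,e^{-\alpha v^2/(64A^2)}\le\beta$. We work on this event.

Consecutive $T_j$ differ by at least $4\alpha$. Hence $\mathbb EY_s(T_j)=\int(P_j-P_{j+1})\hat g_s$, which has modulus at least $v/2$ for some $s$. So every change time $T_j$ is flagged. If $t$ is at distance at least $\alpha$ from every change, then $\mathbb EY_s(t)=0$ for all $s$, and $t$ is not flagged.

Flagged times near the same change differ by less than $2\alpha$. Those near different changes differ by more than $2\alpha$. The groups therefore correspond exactly to the changes. ∎

## Appendix D: Proof of Theorem 3

We use $\tau,P,Q$ as in Appendix A and put $\bar P=L_s+R_s$, which does not depend on $s$. On $(\tau-\delta,\tau]$ and $[\tau,\tau+\delta)$, the posterior $\eta_s$ is affine in $s$, with respective slopes $P/\bar P$ and $Q/\bar P$.

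*Part (i).* For $\phi(\eta)=\eta$, the function $J^\phi$ is affine on each of these intervals. Its two slopes differ by $\int(P-Q)^2/\bar P\ge4\varepsilon^2$, so one of them has modulus at least $2\varepsilon^2$. The corresponding interval contains two points of $\mathcal G_r$ at distance at least $\delta/3$. At one of them, $|J^\phi|\ge\delta\varepsilon^2/3$.

If $|\mathcal S|<\lfloor1/(8\delta)\rfloor$, some window of Appendix B contains no split. Outside the window, the two symbols of a pair have the same $\eta_s$. So the model without masks has $J^\phi=0$ on $\mathcal S$, for every link.

*Part (ii), sufficiency.* If $\phi$ is a polynomial of degree $d$, then $J^\phi$ is a polynomial of degree at most $d$ on each of the two intervals. For $r\ge(d+2)/\delta$, each interval contains at least $d+1$ points of $\mathcal G_r$. If $J^\phi$ vanished on the grid, both of its one-sided derivatives at $\tau$ would be zero. But they differ by

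$$\int\frac{(P-Q)^2\phi'(\eta_\tau)}{\bar P}>0.$$

*Part (ii), necessity.* Suppose that $\phi$ is not a polynomial and $\mathcal S$ is finite. Fix a window and points $u_1,u_2$ as in Appendix B. Let $x_1,\dots,x_m$ be the coordinates of the splits in the window. By the argument in part (i), we may assume $m\ge1$.

For offsets $A,B>1$, put $y=A/(A+B)$ and $b=1/(A+B)$. These range over all $y\in(0,1)$ and $0<b<\min(y,1-y)$. A pair contributes zero to $J^\phi$ outside the window. Inside, it contributes

$$a\,\sigma(D)\big[\phi(y+b(x+D))-\phi(y+b(x-D))\big].$$

Take $D=\theta(T\pm\theta U)$ and divide by $2ab\theta^3\sigma(U)$. As $\theta\to0$, the vector of contributions at the splits tends to

$$\pm\big(T(x_i)\,\phi'(y+bx_i)\big)_{i\le m}. \tag{12}$$

These vectors span $\mathbb R^m$. To see this, suppose that $\sum_ic_i\phi'(y+bx_i)=0$ for all $y$ and $b$. Differentiating $k$ times in $b$ and letting $b\to0$ gives $\phi^{(k+1)}(y)\sum_ic_ix_i^k=0$. No derivative of $\phi$ vanishes identically, so $\sum_ic_ix_i^k=0$ for all $k$. Hence every $c_i$ is zero. Since $T(x_i)>0$, the spanning claim follows.

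Choose a basis from (12) and take each of its vectors with both signs. The origin is interior to the convex hull of these $2m$ vectors. This remains true for the actual normalized contributions when $\theta$ is small. Some nonnegative combination of the $2m$ pairs therefore cancels the signal pair at all of $x_1,\dots,x_m$.

Finally, multiply all pair weights, including that of the signal pair, by a common positive factor small enough to make the probabilities valid. The resulting model is $\delta$-spaced. Its change at $u_1$ has positive size, and $J^\phi=0$ on $\mathcal S$. ∎
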